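# Efficient causal inference with outcome dependent sampling and unknown misclassification rates

Claude

*Autonomous unpublished manuscript*

**Summary.** Case-control studies often select subjects on a diagnosis that is itself subject to error. Zeng et al. (2023) estimated the average treatment effect (ATE) from such data under a logistic additive model. They took the prevalence and both misclassification rates as known, and obtained the rate $n^{-\alpha/(2\alpha+1)}$ for components of smoothness $\alpha$. In this paper, we show that the prevalence of the diagnosis is the only external quantity needed. The ATE is identified in closed form as soon as the covariate part of the index takes three values. For $\alpha>1/2$ we construct an estimator that is root-$n$ consistent uniformly over the model, without smoothness of the propensity score or the covariate distribution. It attains the semiparametric efficiency bound at regular points. It also yields uniformly valid confidence intervals of length $O_p(n^{-1/2})$, even near the null hypothesis, where the misclassification rates can be unidentifiable. With two or more covariates, the minimax exponent is shown to be $\min(\alpha,1/2)$, whether or not the rates are known.

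**Key words:** Average treatment effect; Minimax rate; Outcome dependent sampling; Outcome misclassification; Semiparametric efficiency.

## 1. Introduction

Much of the evidence on the causes of disease comes from observational data. Adjustment for measured confounders recovers the average treatment effect (ATE) when subjects are drawn at random and their outcomes are recorded correctly. Studies built on registries and biobanks often meet neither requirement.

Under outcome-dependent sampling (ODS), the chance of entering the study depends on the outcome. Van der Laan (2008) showed how a known prevalence converts prospective procedures into efficient case-control procedures, and Sui et al. (2026) recently developed this approach for causal attribution. These nonparametric methods assume a correctly measured outcome and involve an estimate of the treatment mechanism.

Misclassification of the outcome is a separate source of bias. Known error rates allow it to be removed by rescaling (Shu and Yi, 2019). Unknown rates can sometimes be identified from the form of the regression (Hausman et al., 1998; Lewbel, 2000). Duan et al. (2021) gave necessary and sufficient conditions for logistic regression with a linear index, and Zhang et al. (2026) treated label noise under a parametric density ratio. When only the controls are contaminated (Lancaster and Imbens, 1996), Sang et al. (2025) proved identifiability and pointwise asymptotic normality in an additive model with at least two nonconstant components. These results on unknown rates do not address the ATE.

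The work closest to ours is Zeng et al. (2023), who handled both biases in estimating the ATE. Their Theorem 3.2 concerns a penalized spline estimator, called GAM-EE, in a logistic additive model with $\alpha$ times differentiable components. It bounds both the bias and the standard deviation by $O(n^{-\alpha/(2\alpha+1)})$. The prevalence and both error rates must be supplied, although in their application only the prevalence of the diagnosis was observed.

In this paper, we strengthen that theorem in three ways.

1. We remove the need to know the error rates. The diagnosis probabilities under the two treatments satisfy a bilinear equation whose coefficients determine the correction factor for the ATE.
2. For every $\alpha>1/2$ we obtain the rate $n^{-1/2}$ and valid confidence intervals, uniformly over the model and through the null hypothesis. At regular points the estimator is asymptotically unbiased and efficient.
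3. We determine the minimax exponent for every $\alpha>0$ when there are at least two covariates.

With known rates and a smooth design, root-$n$ efficiency is what general sieve theory suggests (Shen, 1997). The difficulty here is that the link is unknown, possibly unidentifiable, and the design may be rough.

Several of our tools come from earlier work. The estimator extends residual balancing (Athey et al., 2018; Hirshberg and Wager, 2021; see Meza, 2025, for nonlinear models), and the use of duality to study the weights follows Hirshberg and Wager. Known prevalence enters as a moment restriction, as in Imbens (1992). The confidence interval switches between two constructions, in the spirit of Andrews and Cheng (2012). The lower bound compares two mixtures, as in Robins et al. (2009), and adapts the independence of graph homomorphism counts (Erdős et al., 1979).

Section 2 treats identification, Section 3 estimation, and Section 4 the lower bound. Section 5 discusses limitations. Proofs are collected in Appendix A.

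## 2. Identifiability of average treatment effect

### 2.1 ODS with known error rates

Let $T$ be a binary treatment, $X$ a covariate vector, and $Y$ a binary outcome with potential outcomes $Y(0),Y(1)$. Let $Y^*$ be the recorded diagnosis and $S$ the selection indicator. The target is $\tau=E_P\{Y(1)-Y(0)\}$, where $P$ is the population law. Write
$$p_{ij}=P(Y^*=j\mid Y=i),\qquad p=(p_{01},p_{10}),\qquad \Delta=p_{11}-p_{01},\qquad v^*=P(Y^*=1).$$
We work in the framework of Zeng et al. (2023).

**Assumption 1** (consistency). $Y=Y(T)$.

**Assumption 2** (positivity). $0<P(T=1\mid X)<1$.

**Assumption 3** (unconfoundedness). $(Y(0),Y(1))\perp T\mid X$.

**Assumption 4** (selection). $S\perp(Y,T,X)\mid Y^*$ and $P(S=1\mid Y^*)>0$.

**Assumption 5** (measurement). $Y^*\perp(T,X)\mid Y$ and $\Delta>0$.

**Assumption 6** (outcome model). For a constant $a$ and a bounded function $\eta$,
$$g_t(x):=P(Y=1\mid T=t,X=x)=\operatorname{expit}\{at+\eta(x)\}.$$

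The data are $n$ independent draws from the law $Q$ of $(Y^*,W)$ given $S=1$, where $W=(T,X)$. We write $Qf$ for an expectation under $Q$ and $\|\cdot\|$ for the $L_2(Q)$ norm. Define
$$\pi=Q(Y^*=1),\qquad \mu(W)=Q(Y^*=1\mid W),\qquad q_t(x)=p_{01}+\Delta g_t(x).$$
Thus $q_t$ is the population probability of a diagnosis. The first lemma is essentially a restatement of Lemmas 2.1 and 2.2 of Zeng et al.

**Lemma 2.1.** *Under Assumptions 1–6,*
$$\omega:=\frac{dQ_W}{dP_W}=\frac{\pi q_T}{v^*}+\frac{(1-\pi)(1-q_T)}{1-v^*},\qquad \mu=\frac{\pi q_T}{v^*\omega},\qquad \Delta\tau=Q\,\frac{q_1-q_0}{\omega}.\tag{1}$$
*Hence $Q$ and $v^*$ determine $q_0$, $q_1$ and $\Delta\tau$. Conversely, fix $v^*$ and $(\pi,p,a,\eta)$. Any law $Q$ with positivity, case fraction $\pi$ and regression function (1) arises from a population with these parameters.*

### 2.2 ODS with unknown error rates

It remains to determine $\Delta$. Put
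$$r=\Big(1,\ \frac{q_0+q_1}{2},\ q_0q_1\Big)^{\mathsf T},\qquad \xi_p=(-p_{01}p_{11},\ p_{01}+p_{11},\ -1)^{\mathsf T},$$
and define $\theta\in\mathbb R^4$ by
$$\beta=(\theta_1,\theta_2,\theta_3)^{\mathsf T}=\frac{2\tanh(a/2)}{\Delta}\,\xi_p,\qquad \theta_4=\Delta\tau.\tag{2}$$

**Lemma 2.2.** *Under Assumptions 5 and 6,*
$$q_1(x)-q_0(x)=r(x)^{\mathsf T}\beta.\tag{3}$$
*Moreover, for each nonzero $\xi\in\mathbb R^3$, the quantity $r(x)^{\mathsf T}\xi$ vanishes for at most two values of $\eta(x)$.*

Equation (3) does not involve $\eta$, and it remains an ordinary linear equation for $\beta$ at $a=0$.

**Theorem 2.1.** *Suppose Assumptions 1–6 hold and the error rates are unknown.*

*(i) Let $v^*$ be known. If $a=0$, then $\tau=0$ is identified. If $a\ne0$ and $\eta(X)$ is not concentrated on two points, then $\beta=(Qrr^{\mathsf T})^{-1}Q\{r(q_1-q_0)\}$. The numbers $p_{01}<p_{11}$ are the roots of $\theta_1+\theta_2z+\theta_3z^2$, and*
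$$\tau=\frac{\theta_4\,|\theta_3|}{(\theta_2^2-4\theta_1\theta_3)^{1/2}}.\tag{4}$$

*(ii) If $a\neq0$, both error rates are positive, and $\eta(X)$ takes at most two values, then $\tau$ is not identified, even when $v^*$ is known.*

*(iii) If $a\ne0$, then $\tau$ is not identified from $Q$ alone.*

The three-value condition is the semiparametric counterpart of a condition in Lemma 2 of Duan et al. (2021). Here $\eta$ need be neither linear nor additive.

## 3. Estimation of ATE $\tau$

Fix $v^*$, a smoothness $\alpha>0$, and constants $L>2$ and $\lambda>0$. Let $\mathcal R\subset[0,1]^2$ be a product of two closed intervals on which $\Delta\ge\Delta_0>0$. Either interval may be a single point, which represents a known rate. Let $\|\cdot\|_\alpha$ be the Hölder norm on $[0,1]$, and let
$$\mathcal H=\Big\{\sum_{l=1}^D\eta_l(x_l):\ \max_l\|\eta_l\|_\alpha\le L\Big\}.$$
The model $\mathcal Q$ consists of all sample laws satisfying Assumptions 1–6 and the following conditions.

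**(C1)** $X\in[0,1]^D$ and $\zeta:=(\pi,p,a,\eta)\in\Xi:=[1/L,1-1/L]\times\mathcal R\times[-L,L]\times\mathcal H$.

**(C2)** $Q\{\operatorname{var}_Q(T\mid X)\,(r^{\mathsf T}\xi)^2\}\ge\lambda|\xi|^2$ for all $\xi\in\mathcal V:=\operatorname{span}\{\xi_p:p\in\mathcal R\}$.

For any fixed law, (C2) holds with some $\lambda>0$ in each of the following cases (Appendix A.1):

- both rates are known;
- one rate is known and $\eta(X)$ is nonconstant;
- $\eta(X)$ is not concentrated on two points.

The covariates need not have a density. The propensity score need not be smooth or bounded away from 0 and 1.

### 3.1 A balancing estimator

For $\zeta\in\Xi$, define $\mu_\zeta$ by (1) and put $b_\zeta=\mu_\zeta-\pi$. Let $k_{j,\zeta}$ be the constant $\theta_j(\zeta)$ from (2) for $j\le3$, and let $k_{4,\zeta}=(q_1-q_0)/\omega$. Set
$$\psi_{j,\zeta}(\gamma,c)=k_{j,\zeta}(W)+c\,b_\zeta(W)+\gamma\{Y^*-\mu_\zeta(W)\}.$$
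At the true $\zeta$, this has mean $\theta_j$ for every constant $c$ and every weight $\gamma=\gamma(W)$.

**Step 0:** *Split the sample.* The first $n_0=\lceil n/\log n\rceil$ observations form a pilot sample, and the other $N=n-n_0$ form the main sample. Denote their averages by $\mathbb P_0$ and $\mathbb P_N$. Put
$$\varepsilon_n=n^{-\alpha/(2\alpha+1)}\log n,\qquad M=\log n,\qquad \delta_n=\begin{cases}n^{-1/2}(\log n)^{-2},&\alpha>1/2,\\ n^{-\alpha}(\log n)^2,&\alpha\le1/2.\end{cases}$$

**Step 1:** *Localize the parameter.* Take a minimal $(\varepsilon_n/20)$-net of $\Xi$ for the distance $\|\mu_\zeta-\mu_{\zeta'}\|_\infty+|\pi-\pi'|$. Let $\hat\zeta$ minimize $\mathbb P_0\{(Y^*-\mu_\zeta)^2+(Y^*-\pi)^2\}$ over the net, and put
$$\hat B=\{\zeta\in\Xi:\ \mathbb P_0(\mu_\zeta-\mu_{\hat\zeta})^2+(\pi-\hat\pi)^2\le\varepsilon_n^2\}.$$

**Step 2:** *Choose the weights.* For each $j$, let $(\hat\gamma_j,\hat c_j)\in[-M,M]^N\times[-M,M]$ be the minimizer of smallest norm of the convex function
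$$V_N(\gamma,c)+I_N(\gamma,c)/\delta_n.\tag{5}$$
There is one weight for each observation in the main sample, $\operatorname{var}_N$ is the sample variance, and
$$V_N=\operatorname{var}_N(k_{j,\hat\zeta}+cb_{\hat\zeta})+\mathbb P_N\gamma^2\mu_{\hat\zeta}(1-\mu_{\hat\zeta}),\qquad I_N=\sup_{\zeta\in\hat B}|\mathbb P_N(\psi_{j,\zeta}-\psi_{j,\hat\zeta})|.$$
The outcomes cancel in $I_N$, so the weights depend on the main sample only through the $W_i$.

**Step 3:** *Estimate $\theta$.* Put $\hat\psi_j=\psi_{j,\hat\zeta}(\hat\gamma_j,\hat c_j)$ and $\hat\theta_j=\mathbb P_N\hat\psi_j$. Let $\hat\Sigma$ be the sample covariance matrix of $(\hat\psi_1,\dots,\hat\psi_4)$.

**Step 4:** *Estimate $\tau$.* Put $\hat\tau=\Phi(\hat\theta)$. If both rates are known, $\Phi(x)=x_4/\Delta$. Otherwise
$$\Phi(x)=\frac{x_4}{\max\{\Delta_0/2,\ (x_2^2-4x_1x_3)_+^{1/2}/|x_3|\}},$$
with $\Phi(x)=0$ when $x_3=0$.

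For inference at level $1-\varrho$, put $\hat\sigma^2=\nabla\Phi(\hat\theta)^{\mathsf T}\hat\Sigma\nabla\Phi(\hat\theta)$, or zero if the gradient does not exist. Let $z_u$ be the standard normal $u$-quantile. If both rates are known, or if $|\theta_3(\hat\zeta)|>n^{-1/4}$, use
$$\mathcal I_n=\hat\tau\pm N^{-1/2}\big(z_{1-\varrho/2}\,\hat\sigma+1/\log n\big).\tag{6}$$
Otherwise, let $\mathcal I_n$ be the smallest interval containing the image under $\Phi$ of the box
$$\big\{x:\ |x_j-\hat\theta_j|\le N^{-1/2}\big(z_{1-\varrho/8}\,\hat\Sigma_{jj}^{1/2}+1/\log n\big),\ j=1,\dots,4\big\}.\tag{7}$$

### 3.2 Asymptotic properties

**Theorem 3.1.** *There is a constant $C$, depending only on $(\alpha,D,L,\lambda,\mathcal R,v^*)$, such that for all large $n$,*
$$\sup_{Q\in\mathcal Q}E_Q|\hat\tau-\tau|\le\begin{cases}Cn^{-1/2},&\alpha>1/2,\\ Cn^{-\alpha}(\log n)^2,&\alpha\le1/2.\end{cases}$$
*If $\alpha>1/2$, then $\liminf_n\inf_{Q\in\mathcal Q}Q^n(\tau\in\mathcal I_n)\ge1-\varrho$, and the length of $\mathcal I_n$ is $O_p(n^{-1/2})$ uniformly over $\mathcal Q$.*

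The limit distribution at a fixed law involves two further conditions.

**(C3)** Either $a\ne0$ or both rates are known. The parameters $\pi$, $a$ and each unknown rate are interior to their ranges, $\max_l\|\eta_l\|_\alpha<L$, and (C2) holds with a constant larger than $\lambda$.

**(C4)** The law of $X$ has a density, bounded away from zero and infinity, with respect to some product probability measure.

Condition (C4) allows discrete covariates and imposes no smoothness.

**Theorem 3.2.** *Let $\alpha>1/2$ and let $Q\in\mathcal Q$ satisfy (C3). Then $\sqrt n(\hat\tau-\tau)/\hat\sigma\to N(0,1)$ in distribution, and $\mathcal I_n$ is given by (6) with probability tending to one. If (C4) also holds, then*
$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\phi^*(Y_i^*,W_i)+o_p(1),\qquad \hat\sigma^2\to_p\|\phi^*\|^2>0,$$
*where $\phi^*$ is the efficient influence function of $\tau$ in $\mathcal Q$. Thus $\hat\tau$ is semiparametrically efficient.*

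**Remark 1:** When $\mathcal R$ is a single point, this is the setting of Theorem 3.2 of Zeng et al. (2023). Their rate $n^{-\alpha/(2\alpha+1)}$ becomes $n^{-1/2}$, the bias term disappears, and the components need not be differentiable. Our procedure does require an upper bound $L$, and any valid lower bound $\alpha>1/2$ on the smoothness may be used. It does not use $\lambda$.

**Remark 2:** When $a=0$ and $D=1$, a change in the error rates can be absorbed into $\eta$, so the rates cannot be estimated consistently. The ATE is protected because the error in $\Delta$ is of order $\min\{1,(|a|\sqrt n)^{-1}\}$, and it multiplies $\theta_4=O(|a|)$.

**Remark 3:** Theorem 3.1 uses only that $\mathcal H$ is uniformly bounded and has sup-norm entropy $O(u^{-1/\alpha})$ at radius $u$. Its root-$n$ conclusions therefore extend to indices with two-way covariate interactions of Hölder order greater than one.

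## 4. Optimality of the convergence rate

**Theorem 4.1.** *Suppose $\mathcal R$ contains a pair $p$ with $p_{01}<v^*<p_{11}$. Let $L$ be sufficiently large and $\lambda$ sufficiently small, depending only on $(p,v^*)$. Then*
$$R_n:=\inf_{\tilde\tau}\sup_{Q\in\mathcal Q}E_Q|\tilde\tau-\tau|\ \ge\ c_0n^{-1/2}$$
*for some $c_0>0$ and all large $n$. If $D\ge2$ and $\alpha<1/2$, then for every $\kappa>0$ we have $R_n\ge n^{-\alpha-\kappa}$ for all large $n$. Both bounds hold even if $p$ is revealed.*

Together with Theorem 3.1, this gives
$$R_n=n^{-\min(\alpha,1/2)+o(1)}\qquad(D\ge2,\ \alpha>0).$$
Knowledge of the error rates therefore does not change the exponent, which exceeds $\alpha/(2\alpha+1)$ for every $\alpha$.

## 5. Discussion

We have shown that the prevalence of the diagnosis can replace the three external inputs of the GAM-EE method, while the ATE becomes estimable at the parametric rate and with optimal variance. By Theorem 2.1(iii), this last input cannot simply be dropped.

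The error rates are identified through the logistic link and the constant log odds ratio. Reliable outside information on them should therefore still be used, through $\mathcal R$. Our constants are not uniform as $v^*\to0$, so the difficulty with rare diseases noted by Zeng et al. (2023) remains.

The contribution is theoretical. Steps 1 and 2 involve searches over large sets, and we give neither a polynomial-time implementation nor numerical experiments. For $\alpha\le1/2$ the bounds agree only up to a factor $n^{o(1)}$, and the lower bound for $\alpha<1/2$ does not cover $D=1$.

## Appendix A. Technical details of Sections 2–4

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** By Assumption 4, $Q$ is obtained from $P$ by weighting cases by $\pi/v^*$ and controls by $(1-\pi)/(1-v^*)$. This gives $\omega$ and $\mu$. Assumptions 1–3 give $\Delta\tau=E_P(q_1-q_0)$. Next,
$$q_T/\omega=v^*\mu/\pi,\qquad (1-q_T)/\omega=(1-v^*)(1-\mu)/(1-\pi).\tag{A.1}$$
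Hence $q_T$ and $\omega$ are smooth functions of $(\mu,\pi)$, and positivity identifies both $q_0$ and $q_1$.

For the converse, (A.1) shows that $dP_W=dQ_W/\omega$ is a probability measure with $E_Pq_T=v^*$. Generate $Y(t)$ from $g_t(X)$, independently of $T$ given $X$. Then generate $Y^*$ and $S$ according to Assumptions 4 and 5. ∎

**Proof of Lemma 2.2.** The function $B_\xi(y,z)=\xi_1+\xi_2(y+z)/2+\xi_3yz$ is symmetric and affine in each argument, and $r^{\mathsf T}\xi=B_\xi(q_0,q_1)$. Since $q_t=(1-g_t)p_{01}+g_tp_{11}$,
$$\frac{r^{\mathsf T}\xi}{(1-g_0)(1-g_1)}=B_\xi(p_{01},p_{01})+(1+e^a)B_\xi(p_{01},p_{11})e^{\eta}+e^aB_\xi(p_{11},p_{11})e^{2\eta}.\tag{A.2}$$
If all three values of $B_\xi$ vanish, then $B_\xi\equiv0$ and $\xi=0$. Otherwise the right side is a nonzero polynomial of degree at most two in $e^\eta$. This proves the second claim.

For $\xi=\xi_p$, the three values are $0$, $\Delta^2/2$ and $0$. Comparison with $q_1-q_0=\Delta(1-g_0)(1-g_1)(e^a-1)e^\eta$ gives (3). ∎

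If $p_{01}$ is known, the first term of (A.2) vanishes for all $\xi\in\mathcal V$. If $p_{10}$ is known, the last term does. Each known rate thus lowers by one the possible number of positive roots. With Assumption 2, this proves the claims following (C2).

**Proof of Theorem 2.1.** (i) We have $a=0$ exactly when the identified functions $q_0$ and $q_1$ agree. If $\eta(X)$ is not concentrated on two points, Lemma 2.2 shows that the identified matrix $Qrr^{\mathsf T}$ is nonsingular, so (3) determines $\beta$. By (2), $\theta_1+\theta_2z+\theta_3z^2$ is a nonzero multiple of $(z-p_{01})(z-p_{11})$. The distance between its roots is $\Delta$, which gives (4).

(ii) As $r(X)$ takes at most two values, $r^{\mathsf T}\xi=0$ almost surely for some $\xi\neq0$. The vectors $\beta$ and $\xi$ are linearly independent, because $r^{\mathsf T}\beta\ne0$. The quadratic form $x_2^2-4x_1x_3-\Delta^2x_3^2$ is nondegenerate on $\mathbb R^3$, so it does not vanish on a plane. It is therefore nonzero at $\beta'=\beta+u\xi$ for some arbitrarily small $u$.

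For such $u$, the polynomial with coefficients $\beta'$ has roots $0<p'_{01}<p'_{11}<1$ that enclose the values of $q_0$. Their distance $\Delta'$ differs from $\Delta$. Define $a'$ and $\eta'$ by
$$\tanh(a'/2)=-\theta_3'\Delta'/2,\qquad p'_{01}+\Delta'\operatorname{expit}\eta'=q_0 .$$
Then (2) holds for $(\beta',p',a')$. Both $q_1$ and the new function $q_1'$ solve $z-q_0=B_{\beta'}(q_0,z)$. This equation is linear in $z$, with coefficient $1+\tanh(a'/2)(2g_0'-1)>0$, so $q_1'=q_1$.

Keeping $P_W$ and $\pi$ fixed leaves $Q$ and $v^*$ unchanged, while $\tau'=\theta_4/\Delta'\ne\tau$. On its two values, $\eta'$ is an affine function of $\eta$, so additivity and smoothness can also be preserved.

(iii) Reweight the law of $(Y^*,Y,W)$ in proportion to $s^{Y^*}$, where $s>0$. This preserves Assumption 5 and the laws of $W$ given $Y^*$, so the same $Q$ results after adjusting the selection probabilities. The law of $(Y,W)$ is reweighted by $e^{uY}$, where
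$$e^u=(1-p_{11}+sp_{11})/(1-p_{01}+sp_{01}).$$
Thus $\eta$ becomes $\eta+u$. Since $\Delta>0$, the attainable values of $u$ cover a neighbourhood of zero. The new ATE is
$$\tau(u)=\frac{E_P[(1-g_T+e^ug_T)\{\operatorname{expit}(a+\eta+u)-\operatorname{expit}(\eta+u)\}]}{E_P(1-g_T+e^ug_T)}.$$
This expression is analytic on $\mathbb R$, is nonzero at $0$, and tends to zero as $u\to-\infty$. Hence it is not constant near zero. ∎

### A.2 Proof of Theorem 3.1

#### A.2.1 Notations

Constants $C$ depend only on $(\alpha,D,L,\lambda,\mathcal R,v^*)$, and all bounds in this section are uniform over $\mathcal Q$. We fix $j$ and omit it where possible. Unmarked symbols refer to the true parameter, and primes to an arbitrary $\zeta'\in\Xi$. Put
$$\Omega=\mu(1-\mu),\qquad d^2=d(\zeta')^2=\|\mu'-\mu\|^2+(\pi'-\pi)^2 .$$
By (C1), $\Omega\ge1/C$. Let $\chi_n=\varepsilon_n^2$ if $\alpha>1/2$ and $\chi_n=\delta_n$ otherwise. In both cases $\varepsilon_n^2\le\chi_n\le C\delta_n$.

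A Hölder ball on $[0,1]$ has sup-norm entropy at most $Cu^{-1/\alpha}$ at radius $u$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The functions $\mu_\zeta,b_\zeta,k_\zeta$ depend smoothly on the bounded quantities $(\pi,p,a,\eta(x))$. Their families therefore obey the same entropy bound.

#### A.2.2 Lemmas for Theorem 3.1

**Lemma A.1.** *For all $\zeta'\in\Xi$,*
$$|\beta'-\beta|+\|q_0'-q_0\|+\|q_1'-q_1\|+\|k'-k\|\le Cd.$$
*There are a function $\bar\gamma(W)$ and a number $\bar c$, both bounded by $C$, such that $|Q(\psi'-\psi)(\bar\gamma,\bar c)|\le Cd^2$ for all $\zeta'\in\Xi$.*

**Lemma A.2.** *With probability at least $1-C/n$,*
$$\{\zeta':d\le\varepsilon_n/4\}\subset\hat B\subset\{\zeta':d\le3\varepsilon_n\}.$$

**Lemma A.3.** *Condition on a pilot sample in the event of Lemma A.2. If a fixed function $\gamma(W)$ and a number $c$ are bounded by $M'\ge1$, then*
$$E\sup_{\zeta'\in\hat B}|(\mathbb P_N-Q)(\psi'-\psi_{\hat\zeta})(\gamma,c)|\le CM'\chi_n.$$

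**Lemma A.4.** *For all $x\in\mathbb R^4$, $|\Phi(x)-\tau|\le C|x-\theta|$. If $a\neq0$, then $\Phi$ is smooth on the ball $|x-\theta|\le|a|/C$, where $|\nabla\Phi|\le C$ and $|\nabla^2\Phi|\le C/|a|$.*

#### A.2.3 Proof of Theorem 3.1

We always have $|\hat\tau|\le CM$, so failure of the event in Lemma A.2 contributes $O(M/n)$ to the risk. From now on we condition on a pilot sample in that event.

**Step 1: the value of the criterion.** Define
$$\tilde V_N=\operatorname{var}(k+cb)+\mathbb P_N\gamma^2\Omega .$$
For functions $\gamma$, also define
$$V=\operatorname{var}(k+cb)+Q\gamma^2\Omega=\operatorname{var}\psi(\gamma,c),\qquad I=\sup_{\zeta'\in\hat B}|Q(\psi'-\psi_{\hat\zeta})|.$$
Replacing $\hat\zeta$ by $\zeta$ changes $V_N$ by at most $CM^2\mathbb P_N(|k_{\hat\zeta}-k|+|\mu_{\hat\zeta}-\mu|)$. The sample moments of $(k,b)$ have expected error $O(N^{-1/2})$. Hence, by Lemma A.1,
$$E\sup_{\gamma,c}|V_N-\tilde V_N|\le CM^2\varepsilon_n.\tag{A.3}$$

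The set $\mathcal K$ of pairs $(\gamma,c)$ bounded by $M$ is convex and weakly compact in $L_2(Q_W)\times\mathbb R$. The continuous convex function $V+I/\delta_n$ therefore attains its minimum $\Lambda$ over $\mathcal K$, at some $(\gamma^\dagger,c^\dagger)$.

The pair of Lemma A.1 has $V\le C$ and $I\le C\varepsilon_n^2$. By Lemma A.3 it also has $EI_N\le C\chi_n$. Comparing with this pair and using (A.3) gives
$$\Lambda\le C,\qquad E\tilde V_N(\hat\gamma,\hat c)\le C,\qquad EI_N(\hat\gamma,\hat c)\le C\delta_n.\tag{A.4}$$

**Step 2: the risk.** Since $\zeta\in\hat B$ and $Qk=\theta_j$,
$$\hat\theta_j-\theta_j=(\mathbb P_N-Q)k+\hat c\,\mathbb P_Nb+\mathbb P_N\hat\gamma(Y^*-\mu)+\mathrm{Rem},\qquad |\mathrm{Rem}|\le I_N(\hat\gamma,\hat c).\tag{A.5}$$
The first term has variance at most $C/N$. For the second, $Qb=0$ and $\hat c^2\|b\|^2\le2\tilde V_N+C$, so the Cauchy–Schwarz inequality gives $E|\hat c\,\mathbb P_Nb|\le CN^{-1/2}$. Given the $W_i$, the third term has mean zero and variance at most $\tilde V_N/N$.

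Thus $E|\hat\theta_j-\theta_j|\le C(n^{-1/2}+\delta_n)$. Lemma A.4 now gives the risk bound.

**Step 3: stability of the weights.** Let $\alpha>1/2$. Below, $\kappa$ is a positive constant depending on $\alpha$, which may change between lines. Note that $M^2\varepsilon_n+M\chi_n/\delta_n\le Cn^{-\kappa}$. Let $\hat\Lambda$ be the minimum of (5). Inserting $(\gamma^\dagger,c^\dagger)$ and using Lemma A.3 and (A.3) gives
$$E\hat\Lambda\le\Lambda+Cn^{-\kappa}.\tag{A.6}$$

Let $\nu$ range over finitely supported signed measures on $\hat B$ with total variation at most one. Put $k_\nu=\int(k'-k_{\hat\zeta})\,d\nu(\zeta')$, define $b_\nu$ and $\mu_\nu$ likewise, and set
$$G_\nu(c)=\operatorname{var}(k+cb)+Q(k_\nu+cb_\nu)/\delta_n,\qquad H_\nu(\gamma)=\Omega\gamma^2-\gamma\mu_\nu/\delta_n .$$
Then $V+I/\delta_n=\sup_\nu(G_\nu+QH_\nu)$. The expression $G_\nu+QH_\nu$ is affine and continuous in $\nu$. It is convex and weakly lower semicontinuous on the compact set $\mathcal K$. The minimax theorem (Sion, 1958) therefore lets us exchange minimum and supremum, and we fix $\nu$ with
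$$\min_{\mathcal K}(G_\nu+QH_\nu)\ge\Lambda-1/n.$$
Let $c_\nu$ and $\gamma_\nu(w)$ minimize the two quadratics over $[-M,M]$. On that interval,
$$G_\nu(c)\ge G_\nu(c_\nu)+(c-c_\nu)^2\|b\|^2,\qquad H_\nu(\gamma)\ge H_\nu(\gamma_\nu)+\Omega(\gamma-\gamma_\nu)^2.\tag{A.7}$$
Applied to $(\gamma^\dagger,c^\dagger)$, this gives $(c^\dagger-c_\nu)^2\|b\|^2+Q\Omega(\gamma^\dagger-\gamma_\nu)^2\le1/n$. On the other hand,
$$\hat\Lambda\ge G_\nu(\hat c)+\mathbb P_NH_\nu(\hat\gamma)+(\mathbb P_N-Q)(k_\nu+\hat cb_\nu)/\delta_n-\sup|V_N-\tilde V_N| .$$
Since $\|k_\nu\|+\|b_\nu\|\le C\varepsilon_n$, the third term has expected absolute value at most $CM\varepsilon_n/(\sqrt N\delta_n)\le Cn^{-\kappa}$. Apply (A.7), take expectations, and use (A.6) and the triangle inequality. The result is
$$E\{(\hat c-c^\dagger)^2\|b\|^2+\mathbb P_N(\hat\gamma-\gamma^\dagger)^2\}\le Cn^{-\kappa}.\tag{A.8}$$

Put $\phi_{jn}=\psi(\gamma^\dagger,c^\dagger)-\theta_j$. Given the pilot sample, this is a fixed function with mean zero, $|\phi_{jn}|\le CM$ and $\|\phi_{jn}\|^2\le\Lambda$. Applying the bounds of Step 2 to the differences in (A.8) turns (A.5) into
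$$\hat\theta_j-\theta_j=\mathbb P_N\phi_{jn}+O_p\{n^{-1/2}(\log n)^{-2}\}.\tag{A.9}$$
By (A.8) and Lemma A.1, we also have $\mathbb P_N(\hat\psi_j-\theta_j-\phi_{jn})^2=O_p(n^{-\kappa})$. Chebyshev's inequality for the sample moments of the $\phi_{jn}$ then gives
$$\hat\Sigma_{jl}=Q\phi_{jn}\phi_{ln}+O_p(n^{-\kappa}).\tag{A.10}$$

**Step 4: coverage.** Let $\phi$ have mean zero and satisfy $|\phi|\le CM$. For fixed $u\in(0,1)$,
$$\Pr\big\{|\sqrt N\,\mathbb P_N\phi|\le z_{1-u/2}\|\phi\|+1/(2\log n)\big\}\ge1-u-o(1),\tag{A.11}$$
uniformly in $\phi$. This follows from the Berry–Esseen theorem when $\|\phi\|\ge(\log n)^{-2}$, and from Chebyshev's inequality otherwise.

The choice between (6) and (7) is fixed by the pilot sample. In case (7), relations (A.9)–(A.11) and a union bound show that the box covers $\theta$ with probability at least $1-\varrho-o(1)$. Every point of the box lies within $O_p(n^{-1/2})$ of $\theta$. Lemma A.4 gives $\Phi(\theta)=\tau$ and the bound on the length.

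In case (6), either $\Phi$ is linear or $|\theta_3(\hat\zeta)|>n^{-1/4}$. In the latter case $|a|\ge n^{-1/4}/C$, because $|\theta_3(\hat\zeta)-\theta_3|\le C\varepsilon_n=o(n^{-1/4})$. Put $\phi_n=\sum_j\partial_j\Phi(\theta)\phi_{jn}$. Lemma A.4, (A.9) and (A.10) give
$$\hat\tau-\tau=\mathbb P_N\phi_n+O_p\{n^{-1/2}(\log n)^{-2}\},\qquad \hat\sigma=\|\phi_n\|+O_p(n^{-\kappa}),\tag{A.12}$$
with $\|\phi_n\|\le C$. This bounds the length, and (A.11) gives the coverage. ∎

#### A.2.4 Proof of Lemmas

**Proof of Lemma A.1.** Put $u_t=q_t'-q_t$ and $e(X)=Q(T=1\mid X)$. By (A.1), $\|u_T\|\le Cd$. Hence $Q\{e(1-e)u_t^2\}\le Cd^2$ for $t=0,1$. Subtracting the two versions of (3) gives
$$r^{\mathsf T}(\beta'-\beta)=u_1-u_0-(r'-r)^{\mathsf T}\beta'.$$
The right side is bounded in absolute value by $C(|u_0|+|u_1|)$. Since $\beta'-\beta\in\mathcal V$, (C2) gives $|\beta'-\beta|\le Cd$.

The same difference can be rearranged as
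$$A_1u_1-A_0u_0=r'^{\mathsf T}(\beta'-\beta)+\theta_3u_0u_1,$$
where
$$A_1=1-\tfrac{\theta_2}2-\theta_3q_0=1+\tanh(\tfrac a2)(2g_0-1),\qquad A_0=1+\tfrac{\theta_2}2+\theta_3q_1=1-\tanh(\tfrac a2)(2g_1-1).$$
Both lie in $[1/C,2]$, and $|u_t|\le1$. Hence $|u_{1-T}|\le C(|u_T|+d)$ pointwise, so $\|u_0\|+\|u_1\|\le Cd$. For each value of $T$, $k_4$ is a smooth function of $(q_0,q_1,\pi)$. The first claim follows, and so does
$$A_1u_1-A_0u_0=r^{\mathsf T}(\beta'-\beta)+R,\qquad Q|R|\le Cd^2.\tag{A.13}$$

Call a function of $\zeta'$ *representable* if it equals
$$Q\{\gamma_0(\mu'-\mu)\}+c_0(\pi'-\pi)+O(d^2),$$
with $\gamma_0(W)$ and $c_0$ bounded by $C$ and independent of $\zeta'$. Linear combinations with bounded coefficients preserve this property. By Taylor expansion of (A.1), $Q(fu_T)$ is representable for every fixed bounded $f(W)$.

Multiply (A.13) by $e(1-e)r$ and integrate. With $\Gamma=Q\{e(1-e)rr^{\mathsf T}\}$, this gives
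$$\Gamma(\beta'-\beta)=Q\{(T-e)\,r\,A_Tu_T\}+O(d^2).$$
By (C2), $\Gamma$ has a left inverse on $\mathcal V$ of norm at most $1/\lambda$. Thus each coordinate of $\beta'-\beta$ is representable. Solving (A.13) for $u_{1-T}$ shows that $Q(fu_{1-T})$ is representable too. A Taylor expansion of $k_4$ then shows the same for $Q(k_4'-k_4)$.

So $Q(k'-k)$ is representable for every $j$. Taking $\bar c=c_0$ and $\bar\gamma=\gamma_0+c_0$ cancels the linear part of $Q(\psi'-\psi)$. ∎

**Proof of Lemma A.2.** Put $\bar\varepsilon=\varepsilon_n/20$, and let $d_0$ be the pilot-sample version of $d$. For a fixed $\zeta'$, consider $d_0^2$ and the excess of the least squares criterion over its value at $\zeta$. Each is an average of bounded variables with mean $d^2$ and variance at most $Cd^2$. By Bernstein's inequality, each lies within $(d^2+\bar\varepsilon^2)/2$ of $d^2$, except with probability $2\exp(-n_0\bar\varepsilon^2/C)$.

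The net has log-cardinality at most $C\varepsilon_n^{-1/\alpha}=o(n_0\varepsilon_n^2)$, and $n_0\varepsilon_n^2\ge n^{1/(2\alpha+1)}$. The bounds therefore hold over the whole net with probability at least $1-C/n$.

On this event, comparison with a net point nearest to $\zeta$ gives $d(\hat\zeta)^2\le5\bar\varepsilon^2$, and hence $d_0(\hat\zeta)\le3\bar\varepsilon$. Passing from the net to all of $\Xi$ gives $d_0\le2d+4\bar\varepsilon$ and $d\le2d_0+4\bar\varepsilon$. Both inclusions follow from the triangle inequality. ∎

**Proof of Lemma A.3.** The functions $(\psi'-\psi_{\hat\zeta})/M'$, $\zeta'\in\hat B$, are bounded by $C$ and have sup-norm entropy at most $Cu^{-1/\alpha}$. By Lemmas A.1 and A.2, their $L_2$ norms are at most $C\varepsilon_n$.

For a uniformly bounded class of $L_2$ radius $\varepsilon$ with bracketing entropy integral $J$, the expected supremum of $|\mathbb P_N-Q|$ is at most $C\{J/\sqrt N+J^2/(N\varepsilon^2)\}$ (van der Vaart and Wellner, 1996, Lemma 3.4.2). If $\alpha>1/2$, then $J\le C\varepsilon_n^{1-1/(2\alpha)}\le C\sqrt N\varepsilon_n^2$, so the bound is $C\varepsilon_n^2$.

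If $\alpha\le1/2$, use symmetrization and Dudley's chaining bound, stopped at scale $s$ (Wainwright, 2019, Theorem 5.22). The expected supremum is at most $C\{s+N^{-1/2}\int_s^Cu^{-1/(2\alpha)}du\}$. Taking $s=N^{-\alpha}$ gives $CN^{-\alpha}\log N$. ∎

**Proof of Lemma A.4.** The case of known rates is immediate. Otherwise $\Phi$ is positively homogeneous of degree one, and $|\theta|+|\tau|\le C|a|$. For $a\ne0$ we have $\Phi(\theta)=\tau$ by (2), and $\theta/|a|$ lies in the compact set
$$\{x:\ |x|\le C,\ |x_3|\ge1/C,\ x_2^2-4x_1x_3\ge\Delta_0^2x_3^2\}.$$
The function $\Phi$ is smooth on a fixed neighbourhood of this set. Homogeneity gives the derivative bounds, and hence the first claim on the ball. Outside the ball, or when $a=0$, we have $|\Phi(x)|+|\tau|\le C(|x_4|+|a|)\le C|x-\theta|$. ∎

### A.3 Proof of Theorem 3.2

Constants may now depend on $Q$. We continue to condition on a pilot sample in the event of Lemma A.2, and all limits are uniform over such samples.

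**Step 1: gradients.** A *direction* is a vector $h=(\dot\pi,\dot p,\dot a,\dot\eta)$ in which $\dot\eta$ is additive with Hölder components and $\dot p$ vanishes in the known coordinates. A dot denotes the derivative along $\zeta+uh$ at $u=0$. Let $\ell(W)$ be bounded with mean zero, and suppose that
$$Q(\ell b+\dot b)=0.\tag{A.14}$$
This is the linearization of the constraint $Qb=0$.

Take the law $(1+u\ell)Q_W$ for $W$, and the parameter $\zeta+uh$. By the implicit function theorem, adding a constant $O(u^2)$ to $\eta$ restores the constraint exactly. By Lemma 2.1 and (C3), the resulting path lies in $\mathcal Q$ for small $u$. Its score is
$$s_{\ell,h}=\ell+\dot\mu(Y^*-\mu)/\Omega,$$
and $\dot\theta_j=Q(\ell k+\dot k)$. The tangent space $\mathcal T$ is the closure of these scores. Using (A.14),
$$Q\{\psi(\gamma,c)s_{\ell,h}\}=\dot\theta_j-Q\dot\psi(\gamma,c),\qquad \dot\psi=\dot k+c\dot b-\gamma\dot\mu.\tag{A.15}$$
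Lemma A.1 gives $Q\dot\psi(\bar\gamma,\bar c)=0$ for all $h$. Hence $\psi(\bar\gamma,\bar c)-\theta_j$ is a gradient of $\theta_j$.

Every mean-zero element of $L_2(Q)$ has the form $f(W)+\gamma(W)(Y^*-\mu)$. If it is orthogonal to $\mathcal T$, the linear functional $(\ell,h)\mapsto Q(\ell f+\gamma\dot\mu)$ vanishes whenever (A.14) holds. It therefore equals $cQ(\ell b+\dot b)$ for some $c$. This means that $f=cb$ and $Q(c\dot b-\gamma\dot\mu)=0$ for all $h$. Consequently the efficient influence function of $\theta_j$, which is the gradient in $\mathcal T$, has the form
$$\phi_j^*=\psi(\gamma^*,c^*)-\theta_j,\qquad Q\dot\psi(\gamma^*,c^*)=0\ \text{ for all }h.\tag{A.16}$$
By (C3), $\Phi$ is smooth at $\theta$, so $\phi^*=\sum_j\partial_j\Phi(\theta)\phi^*_j$.

To see that $\phi^*\ne0$, hold $(\pi,p,P_W)$ fixed. Take $\dot a=1$ and $\dot\eta=-u_0$, where
$$u_0=E_P\{Tg_T(1-g_T)\}/E_P\{g_T(1-g_T)\}\in[0,1].$$
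This preserves $v^*$ to first order, so (A.14) holds with $\ell=\dot\omega/\omega$. Along this direction, $\dot\tau=E_P\{(1-u_0)g_1(1-g_1)+u_0g_0(1-g_0)\}>0$.

**Step 2: asymptotic normality.** Fix $h$ and put $u=n^{-1/2}$. For large $n$, $\zeta+uh\in\hat B$. Since $I(\gamma^\dagger,c^\dagger)\le C\delta_n$ by (A.4), Taylor expansion gives
$$|Q\dot\psi(\gamma^\dagger,c^\dagger)|\le C\delta_n/u+C_hMu\to0.$$
By (A.15), $Q(\phi_{jn}s_{\ell,h})\to Q(\phi_j^*s_{\ell,h})$. As $\|\phi_{jn}\|$ is bounded,
$$Q(\phi_{jn}f)\to Q(\phi_j^*f)\qquad\text{for every }f\in\mathcal T.\tag{A.17}$$
Taking $f=\phi^*$ shows that $\liminf\|\phi_n\|\ge\|\phi^*\|>0$. By (C3) and Lemma A.1, the interval (6) is selected for large $n$. Now (A.12), the Berry–Esseen theorem and $N/n\to1$ prove the first assertion.

**Step 3: $\gamma^*$ is bounded under (C4).** The space $\mathcal A$ of sums $\sum_lf_l(X_l)$ with square-integrable terms is closed under a product measure. By (C4) it is also closed in $L_2(Q)$. Let $\mu_\eta$ be the partial derivative of $\mu$ with respect to $\eta$, which lies in $[1/C,C]$.

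Each $\dot\mu$ is the sum of $\mu_\eta\dot\eta$ and a combination of four fixed bounded functions. The sum of a closed subspace and a finite-dimensional one is closed. Since $\phi_j^*\in\mathcal T$, it follows that
$$\Omega\gamma^*=f_0+\mu_\eta\sum_{l=1}^Df_l(X_l),$$
with $f_0$ bounded and the sum in $\mathcal A$.

Apply (A.16) to directions in which only $\eta_l$ moves. Hölder functions are dense in $L_2$, so $E_Q(\gamma^*\mu_\eta\mid X_l)$ is bounded. With $w=\mu_\eta^2/\Omega\in[1/C,C]$, this says that
$$f_l\,E_Q(w\mid X_l)+\sum_{1\le i\le D,\ i\ne l}E_Q(wf_i\mid X_l)$$
is bounded. By (C4), $|E_Q(wf_i\mid X_l)|\le CQ|f_i|$ for $i\neq l$. Hence each $f_l$ is bounded, and so is $\gamma^*$.

**Step 4: efficiency.** For small $d$,
$$|\pi'-\pi|+|p'-p|+|a'-a|+\|\eta'-\eta\|\le Cd.$$
Indeed, either $p'=p$, or $a\ne0$ and $p_{01},p_{11}$ are simple roots of the quadratic with coefficients $\beta$. In both cases Lemma A.1 gives $|p'-p|\le Cd$. It then gives $\|g_t'-g_t\|\le Cd$ for $t=0,1$, and taking logits bounds the remaining terms.

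The difference $\zeta'-\zeta$ is a direction. By Taylor expansion, (A.16) and Step 3, $|Q(\psi'-\psi)(\gamma^*,c^*)|\le Cd^2$. Thus $I(\gamma^*,c^*)\le C\varepsilon_n^2=o(\delta_n)$. Since $(\gamma^*,c^*)\in\mathcal K$ for large $n$,
$$\|\phi_{jn}\|^2\le\Lambda\le\|\phi_j^*\|^2+o(1).$$
Together with (A.17) for $f=\phi_j^*$, this gives $\|\phi_{jn}-\phi^*_j\|\to0$. Hence $\|\phi_n-\phi^*\|\to0$.

The expansion and the consistency of $\hat\sigma^2$ follow from (A.12) and $n_0/n\to0$. An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

### A.4 Proof of Theorem 4.1

We regard each observation as an edge joining a cell of $X_1$ to a cell of $X_2$. With slightly more than $n$ cells, the observed graph consists of small trees. We construct two priors, one with $a=0$ and one with $a>0$, that agree on all such trees.

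#### A.4.1 Notations

Symbols introduced here are local to this section. Fix an integer $m$. A *pattern* is a tree with between 1 and $m$ edges, in which every edge joins a left vertex to a right vertex and has a colour in $\{0,1\}^2$. Patterns are taken up to isomorphism.

Consider finite sets of left and right *types* with weights $\rho$, and kernels $f_{ti}(u,u')$ indexed by colours. For a pattern $F$, put
$$\hom(F;\rho,f)=\sum_\varphi\ \prod_{x\in F}\rho_{\varphi(x)}\prod_{xx'\in F}f_{\mathrm{colour}(xx')}\big(\varphi(x),\varphi(x')\big),$$
where $\varphi$ runs over side-preserving maps from vertices to types. Let $H(\rho,f)$ be the vector of these numbers over all patterns.

A *template* $G$ is a finite bipartite forest whose vertices are types with positive weights $\rho$. Each edge carries a real number $y$ and positive numbers $w_0,w_1$ with $1/2<w_1/w_0<2$. We set $w_0=w_1=0$ off the edges. The kernels of $G$ are $f_{ti}=w_ty^i$. Write $H(G)$ for its vector, and $w=w_0+w_1$.

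#### A.4.2 A lemma for Theorem 4.1

**Lemma A.5.** *There is a template $G$ in which $\rho$ is a probability vector on each side and $\sum\rho_u\rho_{u'}w(u,u')=1$, with the following property. If $H_n\to H(G)$, then $H_n=H(G_n)$ for large $n$, where the templates $G_n$ have the same forest and the same $y$ as $G$. Their vertex weights are probability vectors on each side, and all their weights converge to those of $G$.*

*Proof.* We first show that the vectors $H(G)$ span the whole space. Suppose $\sum_Fc_F\hom(F;G)=0$ for all templates. Fix a pattern $F_0$ with edge colours $(t_e,i_e)$, and consider templates whose forest is the underlying tree of $F_0$. The sum is a polynomial in $(\rho,w_0,w_1,y)$ that vanishes on an open set, so all its coefficients vanish. The monomial
$$\prod_u\rho_u\prod_ew_{t_e}(e)\,y(e)^{i_e}$$
arises only from maps $\varphi$ that are colour-preserving isomorphisms onto $F_0$. Its coefficient is $c_{F_0}|\mathrm{Aut}(F_0)|$, so $c_{F_0}=0$.

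Choose templates $G^1,\dots,G^J$ whose vectors form a basis. Multiplying all vertex weights by one constant and all edge weights by another only rescales the coordinates. We may therefore assume that their disjoint union has weight at most $1/2$ on each side and satisfies $\sum\rho_u\rho_{u'}w=1$.

Now multiply the vertex weights of $G^i$ by $s_i>0$ and divide its edge weights by $s_i$. Each pattern is connected and has one more vertex than edges, so the union has vector $\sum_is_iH(G^i)$. This is an invertible linear function of $(s_i)$. For $(s_i)$ near $(1,\dots,1)$, add one isolated type to each side to bring its total weight to one, which leaves $H$ unchanged. The template with all $s_i=1$ is the required $G$. ∎

#### A.4.3 Proof of Theorem 4.1

All laws below have the same error rates $p$. Let $h_\pi$ be the increasing map from $at+\eta$ to $\mu$ given by (1), and put $h=h_{1/2}$. Since $p_{01}<v^*<p_{11}$, the range of $h$ is an open interval containing $1/2$.

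For the first bound, let $X$ be uniform and $T$ an independent fair coin under $Q$. Take $\mu=h(u_a+X_1+aT)$, with $u_a$ chosen so that $Q\mu=1/2$. By Lemmas 2.1 and 2.2, these laws belong to $\mathcal Q$ for small $a$. The samples under $a$ and under $0$ have Kullback–Leibler divergence at most $Cna^2$, and their ATEs differ by at least $|a|/C$. Taking $a$ to be a small multiple of $n^{-1/2}$ and using Pinsker's inequality proves the bound.

For the second bound, fix $m>1/\kappa$, take $G$ from Lemma A.5, and put
$$K=\lceil n^{1+\kappa}\rceil,\qquad \epsilon=K^{-\alpha}/\log n,\qquad a_n=\epsilon/\log n.$$
Constants may now depend on $G$. Choose distinct $\bar\eta_1,\bar\eta_2,\bar\eta_3$ with $\sum_lh(\bar\eta_l)=3/2$.

**Step 1: matching the patterns.** We define weights $(\rho^{s,l},w^{s,l})$ and diagnosis probabilities $\mu_t^{s,l}$ on the edges of $G$, for hypotheses $s=0,1$ and levels $l=1,2,3$.

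For a type $u$ on either side, let $\deg(u)=\sum_{u'}\rho_{u'}w(u,u')$, summed over the opposite side. Under $s=1$, take
$$w^{1,l}_t=w_t,\qquad \rho_u^{1,l}\propto\rho_u\exp\{-n\deg(u)/(3K)\},\qquad \mu_t^{1,l}=h(\bar\eta_l+o_n+\epsilon y+a_nt).$$
Here $\rho^{1,l}$ is normalized on each side, and $o_n=O(\epsilon)$ solves
$$\tfrac13\sum_{l,t,u,u'}\rho_u\rho_{u'}w_t\mu_t^{1,l}=\tfrac12.\tag{A.18}$$

Put $\bar\mu_l=h(\bar\eta_l+o_n)$, $\epsilon_l=\epsilon h'(\bar\eta_l)$ and $y_t^l=(\mu_t^{1,l}-\bar\mu_l)/\epsilon_l$. Then $y_t^l\to y$ and $\rho^{1,l}\to\rho$. So the vector for the weights $\rho^{1,l}$ and kernels $w_t(y_t^l)^i$ converges to $H(G)$. Lemma A.5 supplies a template $(\rho^{0,l},w^{0,l},y)$ with exactly this vector. Under $s=0$, take these weights and $\mu_t^{0,l}=\bar\mu_l+\epsilon_ly$, which does not depend on $t$.

Define $F^{s,l}_{t1}=w_t^{s,l}\mu_t^{s,l}$ and $F_{t0}^{s,l}=w_t^{s,l}(1-\mu_t^{s,l})$. Under both hypotheses these are the same linear combinations of the matched kernels. By multilinearity,
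$$H(\rho^{0,l},F^{0,l})=H(\rho^{1,l},F^{1,l}).\tag{A.19}$$

**Step 2: the priors.** In $[(2l-2)/5,(2l-1)/5]$, place intervals $J_{l1},\dots,J_{lK}$ of length $1/(10K)$, separated by gaps of the same length. A labelling $U$ assigns a left type $U_{li}$ and a right type $U'_{li}$ to each interval. Under hypothesis $s$, define
$$Q_U(X_1\in J_{li},\,X_2\in J_{lj},\,T=t,\,Y^*=z)=\frac{F^{s,l}_{tz}(U_{li},U'_{lj})}{3K^2Z},$$
where $Z=Z(U)$ normalizes the total mass. Positions within the intervals, and all other covariates, are independent and uniform.

Let $\Pi_s^\circ$ draw the types independently from the $\rho^{s,l}$. The prior is $d\Pi_s\propto Z^n\,d\Pi_s^\circ$.

Let $\hat\rho_{lu}$ be the empirical frequency of type $u$ at level $l$, and put $\mathcal E=\max_{l,u}|\hat\rho_{lu}-\rho_u|$. We have $Z\le C$, and $E_{\Pi_s^\circ}Z^n\ge2^{-n}$ for large $n$ by Jensen's inequality. So $d\Pi_s/d\Pi_s^\circ\le e^{Cn}$. Since $n/K\to0$, Hoeffding's inequality shows that $\mathcal E\to0$ and $Z\to1$ in probability under both priors.

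Under $\Pi_1$ we need a sharper statement. Let $\Pi$ draw all types independently from $\rho$, and put $A=\frac13\sum_{l,u}(\hat\rho_{lu}-\rho_u)\deg(u)$. Then
$$Z=1+A+O(\mathcal E^2),\qquad d\Pi_1/d\Pi\propto R:=Z^ne^{-nA}.$$
Under $\Pi$, $\Pr(\mathcal E>x)\le Ce^{-2Kx^2}$, so $n\mathcal E^2\to0$ and $R\to1$ in probability. Also $R\le e^{Cn\mathcal E^2}$, so $E_\Pi R^2$ is bounded. Thus $R\to1$ in $L_1(\Pi)$, and the total variation distance between $\Pi_1$ and $\Pi$ tends to zero. In particular,
$$n\mathcal E^2\to0\quad\text{in }\Pi_1\text{-probability}.\tag{A.20}$$

**Step 3: the mixtures are indistinguishable.** View each observation as an edge from the left vertex $(l,i)$ to the right vertex $(l,j)$, with colour $(t,z)$. Let $\mathcal F$ be the event that this multigraph is a forest whose components have at most $m$ edges. If $\mathcal F$ fails, the multigraph contains a cycle of some length $j\le m+1$, with a repeated edge counted as a cycle, or a tree with $m+1$ edges.

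When $Z\ge1/2$, each edge has probability at most $C/K^2$. The expected numbers of such cycles and trees are then at most $C(n/K)^j$ and $Cn(n/K)^m$. Both tend to zero. Hence both mixtures $\int Q_U^n\,d\Pi_s$ give $\mathcal F$ probability tending to one.

The factor $Z^n$ in the prior cancels the normalization of the likelihood. So the mixture probability of a given sequence of coloured edges is
$$\frac{E_{\Pi_s^\circ}\prod_{\text{edges}}F^{s,l}_{tz}(U_{li},U'_{lj})}{(3K^2)^n\,E_{\Pi_s^\circ}Z^n}.$$
On $\mathcal F$, the numerator is the product of the numbers $\hom(\,\cdot\,;\rho^{s,l},F^{s,l})$ over the components. By (A.19) it does not depend on $s$. The two mixtures are therefore proportional on $\mathcal F$, and their total variation distance tends to zero.

**Step 4: membership in $\mathcal Q$.** The following statements hold with prior probability tending to one.

Under $s=0$, put $\pi=Q_U(Y^*=1)=1/2+o(1)$, $a=0$ and $\eta=h_\pi^{-1}(\mu^{0,l})$. By Lemma 2.1, $Q_U$ arises from a population with prevalence $v^*$, rates $p$ and $\tau=0$.

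Under $s=1$, (A.18) gives $Q_U(Y^*=1)=1/2+O(\mathcal E)$. Keep the law of $W$, and add a constant $O(\mathcal E)$ to the index so that the case fraction is exactly $1/2$. The modified law arises from a population with prevalence $v^*$, rates $p$ and $\tau\ge a_n/C$. The Kullback–Leibler divergence between the original and modified samples is at most $Cn\mathcal E^2$. By (A.20), the conclusion of Step 3 is unaffected.

In both cases, on the support at level $l$, $\eta$ is a constant $\bar\eta_l+o(1)$ plus an $O(\epsilon)$ function of the template edge $(U_{li},U'_{lj})$. On a forest, every function of the edges is a sum of functions of the two endpoints, of comparable size: root each tree and solve outwards. Interpolating linearly across the gaps therefore gives $\eta=\eta_1(x_1)+\eta_2(x_2)$. The $O(\epsilon)$ parts have Hölder norm $O(\epsilon K^\alpha)\to0$, so (C1) holds with $L$ depending only on the $\bar\eta_l$.

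Next, $\operatorname{var}(T\mid X)\ge2/9$, and each level has probability tending to $1/3$. On level $l$, $r(X)$ converges uniformly to $(1,\bar q_l,\bar q_l^2)^{\mathsf T}$, where $\bar q_l=p_{01}+\Delta\operatorname{expit}\bar\eta_l$. These three vectors are linearly independent. Hence (C2) holds with $\lambda$ depending only on $(p,v^*)$.

**Step 5: conclusion.** Given an estimator $\tilde\tau$, consider the test that chooses $s=1$ when $\tilde\tau>a_n/(2C)$. By Step 3, its error probabilities under the two mixtures sum to at least $1-o(1)$. By Step 4, some $Q\in\mathcal Q$ therefore has $|\tilde\tau-\tau|\ge a_n/(2C)$ with probability at least $1/2-o(1)$. Finally, $a_n$ is of order $n^{-\alpha(1+\kappa)}(\log n)^{-2}$, so $a_n/n^{-\alpha-\kappa}\to\infty$. ∎
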